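\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\clip}{clip}
\newcommand{\ALG}{SLE-QVI}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\phib}{\boldsymbol{\phi}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\thetab}{\boldsymbol{\theta}}
\newcommand{\gammab}{\boldsymbol{\gamma}}
\newcommand{\Sc}{\mathcal{S}}
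\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}

\title{Safe Reinforcement Learning Beyond the Training Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system is often trained under a stricter safety limit than the one under which it will operate. Existing guarantees for reinforcement learning with instantaneous constraints compete only with policies that obey the training limit. We ask how many safe episodes are needed to learn an $\epsilon$-optimal policy for a looser limit, or for no limit at all, in the safe linear Markov decision process of Amani, Thrampoulidis and Yang. Let $\tau$ and $t\ge\tau$ be the training and deployment thresholds, $\Delta$ the safety margin of the known baseline action, $H$ the horizon, $d$ the feature dimension, and $\chi=H(t-\tau)/\Delta$. Up to polynomial factors, the answer is $(1+\chi/H)^H/\epsilon^2$. For stationary models it drops to $(1+\Theta(\chi)/m)^m/\epsilon^2$, where $m=\min\{d,H\}$. The upper bounds are attained by one algorithm, \ALG, which with high probability never violates the training constraint and serves every $t$ from a single run. The stationary bound rests on an inequality for products of matrices whose dependence on the dimension is optimal.
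\end{abstract}

\section{Introduction}

Safe reinforcement learning (RL) restricts the actions that an agent may try while it learns. The restriction is often tighter than the one that applies afterwards. A vehicle is tested at reduced speed before it is released, and a plant is tuned well inside its rated load. Even when the limit is meant to be permanent, its owner may want to know how much reward it costs before deciding to keep it. In each case, data collected under one limit must be used to judge policies that were never allowed to run.

Amani, Thrampoulidis and Yang \cite{aty} introduced a model in which this looks possible. The environment is a linear Markov decision process (MDP), an unknown linear cost must stay below a threshold $\tau$ at every step, and the available features form a star convex set around a known safe feature. Every forbidden action therefore has a scaled-down copy that is safe, and by linearity the copy reveals the effect of the original. For a single decision, this extrapolation costs only a polynomial factor. Over an episode, however, the forbidden actions also determine which states are reached. If each action must be scaled down by a factor $\rho$, the safe copy of a policy may follow the original to the end with probability only about $\rho^{-H}$.

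In this paper, we determine how much of this loss is unavoidable. For a deployment threshold $t\geq\tau$ and a baseline with safety margin $\Delta$, let
\begin{equation}\label{eq:params}
\rho:=1+\frac{t-\tau}{\Delta},\qquad \chi:=(\rho-1)H,\qquad \Psi_m(\chi):=\Big(1+\frac{\chi}{m}\Big)^m .
\end{equation}
In general, $\Psi_H(\chi)/\epsilon^2=\rho^H/\epsilon^2$ safe episodes are necessary and sufficient, up to polynomial factors. If the model is the same at all time-steps, the exponent $H$ is replaced by $\min\{d,H\}$, and our bounds then match up to polynomial factors and an absolute constant multiplying $\chi$. In particular, in fixed dimension $d$, the \emph{unconstrained} optimal policy of a stationary linear MDP can be learned from $H^{d+O(1)}$ safe episodes, however many states there are, and $H^{d-O(1)}$ are needed.

The upper bound has two main ingredients: 1) a safe exploration scheme whose remaining uncertainty after $K$ episodes is of order $1/K$, which matters because the usual rate $1/\sqrt K$ would square the exponential factor; and 2) a bound on products of linear maps that are controlled in two different norms. The second shows that, in a stationary model, safe policies can reach everything that riskier policies can, with a loss governed by the dimension.

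\paragraph{Notation.} Feature vectors and matrices are bold, $\|\x\|_{\A}^2:=\x^\top\A\x$, and $[n]:=\{1,\dots,n\}$. The map $\clip_{[a,b]}$ sends a number to the nearest point of $[a,b]$. The letter $C$ denotes an absolute constant that may change from line to line, and $C_0:=30000$.

\subsection{Problem formulation}

\textbf{Episodic MDP.} The environment is $M=(\Sc,\Ac,H,\Pb,r,c)$, with unknown transition kernels $\Pb_h$, rewards $r_h:\Sc\times\Ac\to[0,1]$ and costs $c_h:\Sc\times\Ac\to[0,1]$. Every episode starts at the same state $s_1$. At step $h$ of episode $k$, the agent is at $s_h^k$ and plays $a_h^k$. It then observes $s_{h+1}^k$ and noisy readings $y_h^k$ of the reward and $z_h^k$ of the cost. We take $\Sc$ to be countable only to avoid questions of measurability.

\medskip\noindent\textbf{Two thresholds.} During training, every action must satisfy
\begin{equation}\label{eq:safe}
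c_h(s_h^k,a_h^k)\le\tau .
\end{equation}
For $t\in[\tau,1]$, let $\Pi(t)$ be the set of deterministic Markov policies with $c_h(s,\pi_h(s))\le t$ for all $(s,h)$. Let $V^\pi$ be the expected total reward of $\pi$, and let $V^*(t):=\sup_{\pi\in\Pi(t)}V^\pi$. The benchmark of \cite{aty} is $V^*(\tau)$, while $V^*(1)$ is the unconstrained optimum.

\medskip\noindent\textbf{Goal.} An agent is \emph{$(\epsilon,\delta)$-successful at $t$} if, with probability at least $1-\delta$, it satisfies \eqref{eq:safe} throughout its $K$ episodes and returns $\hat\pi\in\Pi(t)$ with $V^{\hat\pi}\ge V^*(t)-\epsilon$. We write $K^*$ for the least $K$ with which some agent is successful on all instances that have the given parameters and satisfy Assumptions \ref{as:lin}--\ref{as:bound} below.

\medskip\noindent\textbf{Linear structure.} As in \cite{aty,jin}, the model is linear in a known feature map.

\begin{assumption}[Linear MDP]\label{as:lin}
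For a known $\phib:\Sc\times\Ac\to\Rb^d$, unknown $\Rb^d$-valued measures $\mub_h$ and unknown vectors $\thetab_h,\gammab_h$, we have $\Pb_h(\cdot|s,a)=\langle\mub_h(\cdot),\phib(s,a)\rangle$, $r_h(s,a)=\langle\thetab_h,\phib(s,a)\rangle$ and $c_h(s,a)=\langle\gammab_h,\phib(s,a)\rangle$.
\end{assumption}

The model is \emph{stationary} if $\mub_h,\thetab_h,\gammab_h$ do not depend on $h$. Policies may still depend on $h$. We treat the general class and the stationary class together, and the agent knows which class it faces.

We identify an action at $s$ with its feature in $\Dc(s):=\{\phib(s,a):a\in\Ac\}$. Thus $r_h(\x)$, $c_h(\x)$ and $\Pb_hf(\x):=\langle\int f\,d\mub_h,\x\rangle$ are linear functions of $\x$. We put $\Dc_h(s;t):=\{\x\in\Dc(s):c_h(\x)\le t\}$.

\subsection{Related works}

\textbf{RL with instantaneous constraints:} The model and the pessimistic safe sets that we use come from \cite{aty}, which builds on safe linear bandits \cite{pac}. Roknilamouki et al.\ \cite{rok} corrected the covering argument of \cite{aty} and extended the regret bound to some sets that are not star convex. We use their observation that star convexity makes the value function stable under changes of the estimated safe set. Other works treat unsafe states \cite{shi} or allow a controlled amount of violation \cite{wei,zuo}. In all of these, the benchmark obeys the training constraint. We know of no earlier bound in this model for $t>\tau$.

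\medskip\noindent\textbf{Safe reward-free RL:} The closest question was studied by Huang, Yang and Liang \cite{huang}, for a known cost whose \emph{expected sum over an episode} is constrained. They show that polynomially many safe episodes suffice to plan under any other constraint that has a positive margin. Their analysis mixes an arbitrary policy with the baseline once per episode. An instantaneous constraint forces the mixing to be repeated at every step, and Theorem \ref{thm:lower} shows that their conclusion then fails. Without constraints, Wagenmaker et al.\ \cite{wag} obtained fast exploration rates from first-order regret bounds. We follow that idea, implemented with the uncertainty weights of He et al.\ \cite{he}.

\medskip\noindent\textbf{Long horizons and matrix products:} Reaching probabilities over long and short horizons are compared in \cite{li,zhang} for tabular models, with a dependence on the number of states. Sekhari et al.\ \cite{sek} extrapolate a fixed low-rank chain in time through the Cayley--Hamilton theorem, at a cost of $H^{O(d)}$. A policy that changes with the time-step gives a product of different matrices, to which that argument does not apply.

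Bochi \cite{bochi} compared such products in two norms. Epperlein and Wirth \cite[Conjecture 3]{ew} conjectured the bound $\Theta_D(\rho n)^{D-1}$ for products of $n$ matrices from a $D\times D$ family of norm at most $\rho$ and joint spectral radius one. A uniform product bound of this type now appears in Colbrook and Stepaniants \cite[Theorem 2.1]{cs}, and we claim no novelty for the statement in fixed dimension. A bound of the conjectured form necessarily has $\Theta_D\geq1$. To match our lower bound we need $n/D$ in place of $n$, and $\rho-1$ in place of $\rho$. Theorem \ref{thm:prod} provides both, with a self-contained proof.

\section{Safe Linear Extrapolating Q/V Iteration}

This section describes \emph{Safe Linear Extrapolating Q/V Iteration} (\ALG), given in Algorithm \ref{alg}. It relies on two structural assumptions from \cite{aty}.

\begin{assumption}[Known baseline]\label{as:base}
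For every $s$, the agent knows a feature $\x_0(s)\in\Dc(s)$ and its costs $\tau_h(s):=c_h(\x_0(s))$. These satisfy $\tau_h(s)\le\tau-\Delta$ for a known $\Delta>0$.
\end{assumption}

\begin{assumption}[Star convexity]\label{as:star}
Each $\Dc(s)$ is compact. For all $\x\in\Dc(s)$ and $\alpha\in[0,1]$, it contains $\x^{(\alpha)}:=\x_0(s)+\alpha(\x-\x_0(s))$.
\end{assumption}

The regret bound of \cite{aty} scales with $\kappa=2H/\Delta+1$, so $\chi=(\kappa-1)(t-\tau)/2$ in their notation. Assumption \ref{as:base} and $c_h\ge0$ give
\begin{equation}\label{eq:rho}
\rho\Delta\le t-\tau_h(s)\le\rho\,(\tau-\tau_h(s))\qquad\text{and}\qquad\rho\Delta\le1 .
\end{equation}
With $\sigma$ the noise level and $c_1$ a large absolute constant, the algorithm uses the parameters
\[
\ell:=\log\frac{4dHK}{\delta\Delta},\qquad \beta:=(1+2\sigma)\sqrt{d\ell},\qquad L:=\frac{8H\beta}{\Delta},\qquad \iota:=c_1d^2\ell .
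\]

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{$K$, $\delta$, $\tau$, $\Delta$, $\x_0(\cdot)$, $\tau_h(\cdot)$}
\For{$k=1,\dots,K$}{
  \For{$h=H,\dots,1$}{
    Define $\Cc_h^k(\cdot\,;\tau)$ by \eqref{eq:C}, and $Q_h^k$, $W_h^k$ by \eqref{eq:Q}.\;
  }
  Run one episode of the policy $\pi_h^k(s)\in\argmax_{\x\in\Cc_h^k(s;\tau)}Q_h^k(\x)$.\;
}
Choose $\hat k\in\argmin_{k\in[K]}W_1^k(s_1)$.\;
For any requested $t\in[\tau,1]$, return $\hat\pi$ and $\hat V_1(s_1)$ from \eqref{eq:plan}.\;
\caption{\ALG}\label{alg}
\end{algorithm}

\subsection{Overview}

\textbf{Certified actions.} Let $\Ic_h^k:=\{(j,h):j<k\}$ in the general case. In the stationary case we pool all steps and let $\Ic_h^k:=\{(j,i):j<k,\ i\in[H]\}$. With $\x_i^j:=\phib(s_i^j,a_i^j)$ and all sums over $(j,i)\in\Ic_h^k$, put
\[
\A_h^k:=\I+\sum\x_i^j\x_i^{j\top},\qquad \hat\gammab_h^k:=(\A_h^k)^{-1}\sum z_i^j\x_i^j,\qquad \hat\thetab_h^k:=(\A_h^k)^{-1}\sum y_i^j\x_i^j .
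\]
The actions certified at threshold $t$ are
\begin{equation}\label{eq:C}
\Cc_h^k(s;t):=\Big\{\x\in\Dc(s):\ \tau_h(s)+\langle\hat\gammab_h^k,\x-\x_0(s)\rangle+\beta\|\x-\x_0(s)\|_{(\A_h^k)^{-1}}\le t\Big\}.
\end{equation}
Let $\Ec_1$ be the event that $\|\hat\gammab_h^k-\gammab_h\|_{\A_h^k}\le\beta$ and $\|\hat\thetab_h^k-\thetab_h\|_{\A_h^k}\le\beta$ for all $h$ and $k$. The next statement is the scaling argument of \cite{aty,pac}, in the form that we need.

\begin{proposition}\label{prop}
On $\Ec_1$, for all $s,h,k$ and $t\in[\tau,1]$, we have $\x_0(s)\in\Cc_h^k(s;t)\subseteq\Dc_h(s;t)$. Moreover, for each $\x\in\Dc_h(s;t)$ there is $\alpha\in[0,1]$ such that
\[
\x^{(\alpha)}\in\Cc_h^k(s;t)\qquad\text{and}\qquad 1-\alpha\le\frac{2\beta}{\rho\Delta}\,\|\x^{(\alpha)}-\x_0(s)\|_{(\A_h^k)^{-1}} .
\]
\end{proposition}

\noindent\textbf{Exploration.} The agent treats $L^2\|\x\|^2_{(\A_h^k)^{-1}}$ as its reward. The value of this reward soon becomes very small, so it must be estimated with small relative error. For this purpose we use a second, weighted regression, which is never pooled:
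\[
\Lam_h^k:=\I+\sum_{j<k}\omega_h^j\x_h^j\x_h^{j\top},\qquad \omega_h^j:=\frac{1}{\max\{\|\x_h^j\|_{(\Lam_h^j)^{-1}},\,1/K\}} .
\]
Write $N_h^k(f):=\sum_{j<k}f(s_{h+1}^j)$. Starting from $W_{H+1}^k:=0$, define
\[
\w_h^k:=(\Lam_h^k)^{-1}\sum_{j<k}\omega_h^j\,W_{h+1}^k(s_{h+1}^j)\,\x_h^j,\qquad b_h^k:=13\sqrt{\iota\big(\iota+N_h^k(W_{h+1}^k)\big)},
\]
\begin{equation}\label{eq:Q}
Q_h^k(\x):=L^2\|\x\|^2_{(\A_h^k)^{-1}}+\langle\w_h^k,\x\rangle+b_h^k\|\x\|_{(\Lam_h^k)^{-1}},\qquad W_h^k(s):=\clip_{[0,1]}\max_{\x\in\Cc_h^k(s;\tau)}Q_h^k(\x).
\end{equation}

\noindent\textbf{Planning.} The deployment threshold enters only here. Starting from $\hat V_{H+1}:=0$, let
\begin{equation}\label{eq:plan}
\begin{gathered}
\hat\w_h:=\hat\thetab_h^{\hat k}+(\A_h^{\hat k})^{-1}\sum_{(j,i)\in\Ic_h^{\hat k}}\hat V_{h+1}(s_{i+1}^j)\,\x_i^j,\\
\hat\pi_h(s)\in\argmax_{\x\in\Cc_h^{\hat k}(s;t)}\langle\hat\w_h,\x\rangle,\qquad
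\hat V_h(s):=\clip_{[0,H-h+1]}\langle\hat\w_h,\hat\pi_h(s)\rangle .
\end{gathered}
\end{equation}

Both objectives are convex in $\x$. Suppose that each $\Dc(s)$ is a finite union of segments starting at $\x_0(s)$, which is the tractable case in \cite{aty}. Then every maximization is a comparison of the endpoints of the certified subsegments, and the running time is polynomial in $d$, $H$, $K$ and the number of segments.

\section{Theoretical guarantees of \ALG}

Two standard assumptions remain to be stated.

\begin{assumption}[Noise]\label{as:noise}
Given the past and the current action, the reward noise and the cost noise are centered and $\sigma$-subGaussian, where $\sigma$ is an absolute constant.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bound}
We have $\|\phib(s,a)\|_2\le1$. The vectors $\thetab_h$, $\gammab_h$ and $\int f\,d\mub_h$, for every $f:\Sc\to[0,1]$, have Euclidean norm at most $\sqrt d$.
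\end{assumption}

Define $\Gamma(t):=\Psi_H(\chi)=\rho^H$ in the general case, and $\Gamma(t):=\min\{\Psi_H(\chi),\Psi_d(C_0\chi)\}$ in the stationary case.

\begin{theorem}[Sample complexity of \ALG]\label{thm:upper}
Let Assumptions \ref{as:lin}--\ref{as:bound} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, all the policies $\pi^1,\dots,\pi^K$ belong to $\Pi(\tau)$, and the following holds simultaneously for all $t\in[\tau,1]$ and $\epsilon\in(0,1]$. The policy $\hat\pi$ returned for $t$ belongs to $\Pi(t)$, and if
\[
K\ge C\,\Gamma(t)\,\frac{d^5H^5\ell^3}{\Delta^2\epsilon^2},
\]
then $V^{\hat\pi}\ge V^*(t)-\epsilon$ and $|\hat V_1(s_1)-V^*(t)|\le\epsilon$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge5$, $H\ge3$, $0<\Delta\le\tau\le t\le1$, $\epsilon\le1/12$ and $\delta\le1/8$. Put $\bar m:=H-2$ for the general class and $\bar m:=\min\{d-4,H-2\}$ for the stationary class. Then
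\[
K^*\ge\frac{\log(1/(4\delta))}{144\,\epsilon^2}\Big(1+\frac{(\rho-1)(H-2)}{\bar m}\Big)^{\bar m}.
\]
This holds even if $t$, the rewards and the costs are known in advance. It also holds if the agent is only asked to estimate $V^*(t)$ within $\epsilon$.
\end{theorem}

\begin{corollary}\label{cor}
In the range of Theorem \ref{thm:lower}, there is a fixed polynomial $P$ in $d$, $H$, $1/\Delta$ and $\log(1/(\epsilon\delta))$ such that, with $m=\min\{d,H\}$,
\begin{align*}
\Psi_H(\chi)/P&\le\epsilon^2K^*\le P\,\Psi_H(\chi) &&\text{for the general class},\\
\Psi_m(\chi)/P&\le\epsilon^2K^*\le P\,\Psi_m(C_0\chi) &&\text{for the stationary class}.
\end{align*}
\end{corollary}

The corollary tells us how far beyond $\tau$ a given budget reaches. Suppressing $P$ and $\epsilon$, a budget of $K$ safe episodes supports an excess $t-\tau$ of order $\Delta(K^{1/H}-1)$ in general. This is only about $\Delta\log(K)/H$ when $\log K\le H$. For a stationary model with $d\le H$, the same budget supports an excess of order $(\Delta d/H)(K^{1/d}-1)$.

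Theorem \ref{thm:upper} is proved in Appendix \ref{app:A}. Theorem \ref{thm:lower} and Corollary \ref{cor} are proved in Section \ref{sec:hard}.

\subsection{Proof sketch of Theorem \ref{thm:upper}}

We measure the uncertainty left at a state by
\[
G_h^k(s):=\min\Big\{1,\ L^2\max_{\x\in\Cc_h^k(s;\tau)}\|\x\|^2_{(\A_h^k)^{-1}}\Big\},\qquad G_h:=G_h^{\hat k}.
\]
Only certified actions appear in this definition. By star convexity, however, a small value of $G_h(s)$ means that every action at $s$ is well estimated. The planning error is therefore controlled by $\Eb_\pi G_h(s_h)$ for $\pi\in\Pi(t)$. We first bound this quantity for $\pi\in\Pi(\tau)$. The event $\Ec\subseteq\Ec_1$ below is defined in Lemma \ref{lem:conc} and has probability at least $1-\delta$.

\begin{lemma}[Exploration at rate $1/K$]\label{lem:explore}
On $\Ec$, we have $\Eb_\pi G_h(s_h)\le Cd^4H^3\ell^3/(\Delta^2K)$ for all $\pi\in\Pi(\tau)$ and $h\in[H]$.
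\end{lemma}

We then pass from $\Pi(\tau)$ to $\Pi(t)$.

\begin{lemma}[Change of threshold]\label{lem:change}
Let $G:\Sc\to[0,1]$. For each $h\in[H]$,
\begin{equation}\label{eq:change1}
\sup_{\pi\in\Pi(t)}\Eb_\pi G(s_h)\le\rho^{h-1}\sup_{\pi\in\Pi(\tau)}\Eb_\pi G(s_h).
\end{equation}
If the model is stationary, then also
\begin{equation}\label{eq:change2}
\max_{h\in[H]}\sup_{\pi\in\Pi(t)}\Eb_\pi G(s_h)\le\min\{\Psi_H(\chi),\Psi_d(C_0\chi)\}\ \max_{h\in[H]}\sup_{\pi\in\Pi(\tau)}\Eb_\pi G(s_h).
\end{equation}
\end{lemma}

Inequality \eqref{eq:change2} lets the safe policy take a different route and arrive at a different time. Pooling the data is what makes such a visit useful. With only $d$ states, one could shorten a long route by erasing its loops. In a linear MDP, a trajectory may never repeat a state, and we use the following result instead.

\begin{theorem}[Products in two norms]\label{thm:prod}
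Let $d\geq1$ and $\rho\ge1$. Let $E$ be a real vector space of dimension at most $d+1$, with norms $|\cdot|_0$ and $|\cdot|_1$. Suppose that the linear maps $T_1,\dots,T_n$ on $E$ satisfy $|T_jx|_0\le\rho|x|_0$ and $|T_jx|_1\le|x|_1$ for all $x$. Then
\[
|T_n\cdots T_1x|_0\le\Big(1+\frac{C_0(\rho-1)n}{d}\Big)^d|x|_0\qquad\text{for all }x\in E .
\]
\end{theorem}

No relation between the two norms is assumed. In our application, $|\cdot|_1$ is the total variation norm, and $|\cdot|_0$ is the best expected value of $G$ when each step is discounted by $1/\rho$. The proof is in Appendix \ref{app:B}. Section \ref{sec:hard} shows that, for $n\ge d$, the bound is sharp up to the value of $C_0$ and a factor of $2$.

\section{Extension to randomized policies}

A second formulation in \cite{aty} drops star convexity and constrains the expected cost of each decision. At every step, the agent selects a distribution $\vartheta$ over actions that must satisfy $\Eb_{a\sim\vartheta}\,c_h(s_h^k,a)\le\tau$. It then draws its action from $\vartheta$. The class $\Pi(t)$ becomes the set of randomized Markov policies that satisfy this constraint with threshold $t$ at every $(s,h)$. The agent can now occasionally play a costly action in full, but the rates are unchanged.

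\begin{theorem}[Randomized policies]\label{thm:rand}
In this formulation, replace Assumption \ref{as:star} by compactness of the sets $\Dc(s)$. Then Theorem \ref{thm:upper} holds for \ALG\ run on the convex hulls of these sets, with $\sigma+1/2$ in place of $\sigma$. Theorem \ref{thm:lower} and Corollary \ref{cor} also hold.
\end{theorem}

The proof is in Appendix \ref{app:C}.

\section{Hard instances}\label{sec:hard}

\subsection{A chain that safe policies rarely finish}

We prove Theorem \ref{thm:lower}. Put $n:=H-2$, $q:=\bar m/n$ and $\zeta:=3\epsilon\le1/4$. The states are $1,\dots,\bar m+1$, $\mathsf{win}$ and $\mathsf{lose}$, and $s_1=1$. In the stationary case we use $\bar m+4\le d$ standard basis vectors, named $\e_0,\e_1,\dots,\e_{\bar m},\e_+,\e_-,\e_w$. The baseline feature is $\e_0$ at every state. With $[\cdot,\cdot]$ denoting a segment,
\[
\Dc(i)=[\e_0,\e_i]\ \ (i\le\bar m),\quad \Dc(\bar m+1)=[\e_0,\e_+]\cup[\e_0,\e_-],\quad \Dc(\mathsf{win})=[\e_0,\e_w],\quad \Dc(\mathsf{lose})=\{\e_0\}.
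\]
We define two instances $M_+$ and $M_-$ on the basis vectors and extend them linearly.
\begin{itemize}
\item The features $\e_1,\dots,\e_{\bar m}$ cost $t$, and the others cost $\tau-\Delta$. The feature $\e_w$ has reward $1$, and the others have reward $0$. There is no observation noise.
\item For $i\in[\bar m]$, the feature $\e_i$ leads to state $i+1$ with probability $q$ and to state $i$ otherwise. The features $\e_0$ and $\e_w$ lead to $\mathsf{lose}$.
\item In $M_+$, the feature $\e_\pm$ leads to $\mathsf{win}$ with probability $\frac12\pm\zeta$ and to $\mathsf{lose}$ otherwise. In $M_-$, the roles of $\e_+$ and $\e_-$ are exchanged.
\end{itemize}
In the general case we have $q=1$. There we merge $\e_1,\dots,\e_{\bar m}$ into one feature, which leads to state $h+1$ at steps $h\le n$ and to $\mathsf{lose}$ afterwards. This gives the same process in dimension $5$. All our assumptions hold in both cases.

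\medskip\noindent\emph{No policy is good in both instances.} The policy that always plays $\e_i$ at state $i$ reaches state $\bar m+1$ by step $H-1$ with probability $p:=\Pr(\mathrm{Bin}(n,q)\ge\bar m)$, and no policy does so more often. A binomial law with an integer mean has that mean as its median \cite{kb}, so $p\ge1/2$. Hence $V^*(t)=p(\frac12+\zeta)$ in both instances. For any action at $\bar m+1$, the two probabilities of winning sum to at most $1$. The two values of any policy therefore sum to at most $p$, and its two suboptimalities sum to at least $2p\zeta>2\epsilon$.

\medskip\noindent\emph{Safe episodes rarely reach state $\bar m+1$.} The action $\alpha\e_i+(1-\alpha)\e_0$ costs $\tau-\Delta+\alpha\rho\Delta$, so it is safe exactly when $\alpha\le1/\rho$. Let $g:=1+(\rho-1)/q$, $\varphi(i):=g^{i-1}$ and $\varphi(\mathsf{lose}):=0$. After a safe action at state $i\le\bar m$, the expected next value of $\varphi$ is
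\begin{equation}\label{eq:super}
\alpha(1-q+qg)\varphi(i)=\alpha\rho\,\varphi(i)\le\varphi(i).
\end{equation}
By optional stopping, a safe episode visits $\bar m+1$ with probability at most $g^{-\bar m}$.

\medskip\noindent\emph{Testing.} The costs are the same in both instances. We may therefore modify an agent so that it switches permanently to $\e_0$ just before its first unsafe action, which does not reduce its probability of success. Only transitions out of state $\bar m+1$ distinguish the instances, and there is at most one per episode. By convexity, each contributes at most $2\zeta\log\frac{1+2\zeta}{1-2\zeta}\le16\zeta^2$ to the Kullback--Leibler divergence. By the chain rule, the two laws of the interaction satisfy $\mathrm{KL}\le144\epsilon^2Kg^{-\bar m}$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{ls} states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Thus $2\delta\ge\frac12e^{-\mathrm{KL}}$, which is the claimed bound.

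For value estimation, delete the segment $[\e_0,\e_-]$. The two optimal values then differ by $2p\zeta>2\epsilon$, and the same argument applies. \qed

\subsection{Comparison with the upper bounds}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{eq:rho}, $\rho\le1/\Delta$, so $\log\Gamma(t)\le H\log(1/\Delta)$. The factor $\ell^3$ in Theorem \ref{thm:upper} is therefore absorbed into $P$, which gives the upper bounds. For the general class, Theorem \ref{thm:lower} contains the factor $\rho^{H-2}\ge\Delta^2\Psi_H(\chi)$. For the stationary class, $m-4\le\bar m\le\min\{m,H-2\}$ and $1+\chi/m\le\rho H$. Hence
\[
\Psi_m(\chi)\le(\rho H)^4\Big(1+\frac{\chi}{\bar m}\Big)^{\bar m}\le(\rho H)^4\Big(\frac{H}{H-2}\Big)^{\bar m}g^{\bar m}\le e^2(H/\Delta)^4\,g^{\bar m}.\qedhere
\]
\end{proof}

The same chain shows that Theorem \ref{thm:prod} is sharp. For $n\ge d$, take $\bar m=d$ and $q=d/n$, make state $d+1$ absorbing, and let $T$ be the transition operator with $\alpha=1$, acting on measures $\nu$ on $[d+1]$. Put $|\nu|_1=\sum_i|\nu_i|$ and $|\nu|_0=\sum_i\varphi(i)|\nu_i|$. The equality in \eqref{eq:super} shows that the hypotheses hold. The point mass at state $1$ has $|\nu|_0=1$ and $|T^n\nu|_0\ge\frac12(1+(\rho-1)n/d)^d$.

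\section{Conclusion}

We determined how many safe episodes are needed to learn a policy for a looser threshold in a linear MDP with an instantaneous constraint. Raising the threshold by order $\Delta/H$ is possible at polynomial cost. Beyond that, the cost compounds over $H$ steps in general, and over only $\min\{d,H\}$ steps in a stationary model. Our bounds do not determine the polynomial factors or the best value of $C_0$.

\appendix

\section{\ALG\ proofs}\label{app:A}

\subsection{Proof of Proposition \ref{prop}}

Write $\|\cdot\|$ for $\|\cdot\|_{(\A_h^k)^{-1}}$ and $\x_0$ for $\x_0(s)$. Let $u(\x):=\langle\hat\gammab_h^k,\x-\x_0\rangle+\beta\|\x-\x_0\|$, so that $\x\in\Dc(s)$ is certified exactly when $u(\x)\le t-\tau_h(s)$. On $\Ec_1$, the Cauchy--Schwarz inequality gives
\[
c_h(\x)-\tau_h(s)\le u(\x)\le c_h(\x)-\tau_h(s)+2\beta\|\x-\x_0\| .
\]
The left inequality and $u(\x_0)=0$ prove the first claim. For $\x\in\Dc_h(s;t)$, take the largest $\alpha\in[0,1]$ for which $\x^{(\alpha)}$ is certified. If $\alpha<1$, then
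\[
t-\tau_h(s)=u(\x^{(\alpha)})\le\alpha\,(t-\tau_h(s))+2\beta\|\x^{(\alpha)}-\x_0\| .
\]
The second claim follows because $t-\tau_h(s)\ge\rho\Delta$. \qed

\subsection{Concentration}

We use three standard facts. In the first two, $\vv_j\in\Rb^d$ is a predictable sequence and $\B_n:=\I+\sum_{j<n}\vv_j\vv_j^\top$.

\begin{itemize}
\item[(F1)] \cite[Theorem 1]{aps} If the $\xi_j$ are conditionally centered and $\sigma$-subGaussian, then with probability at least $1-\delta'$, for all $n$,
$\|\sum_{j<n}\xi_j\vv_j\|^2_{\B_n^{-1}}\le\sigma^2\big(\log\det\B_n+2\log(1/\delta')\big)$.
\item[(F2)] \cite[Lemma 11]{aps} We have $\sum_{j<n}\min\{1,\|\vv_j\|^2_{\B_j^{-1}}\}\le2\log\det\B_n\le2d\log(1+\sum_{j<n}\|\vv_j\|_2^2)$.
\item[(F3)] (Freedman's inequality) Let $X_j\le1$ be martingale differences and let $\eta\in(0,1]$. With probability at least $1-\delta'$, for all $n$,
$\sum_{j<n}X_j\le\eta\sum_{j<n}\Eb[X_j^2\mid\text{past}]+\log(1/\delta')/\eta$.
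This form follows from Ville's inequality and $e^y\le1+y+y^2$ for $y\le1$.
\end{itemize}

Let $R:=L+\sqrt d+\beta+13(\iota+K)+K^2H^2$. Let $\Fc$ consist of the zero function and all functions
\[
f(s)=\clip_{[0,1]}\max_{\x}\big\{\|\B_1\x\|_2^2+\langle\w,\x\rangle+\|\B_2\x\|_2\big\},
\]
where the maximum is over those $\x\in\Dc(s)$ that satisfy
\[
\langle\gammab,\x-\x_0(s)\rangle+\|\B_3(\x-\x_0(s))\|_2\le t-\tau_h(s).
\]
Here $h\in[H]$, $t\in[\tau,1]$, and the vectors $\w,\gammab$ and the $d\times d$ matrices $\B_1,\B_2,\B_3$ are arbitrary with entries in $[-R,R]$. On $\Ec_1$ we have
\[
\|\hat\gammab_h^k\|_2\le\sqrt d+\beta,\qquad \|\w_h^k\|_2\le K^2,\qquad b_h^k\le13(\iota+K),\qquad \|\hat\w_h\|_2\le\sqrt d+\beta+KH^2 .
\]
So on $\Ec_1$, the class $\Fc$ contains every $W_h^k$ and, for every $t$, every $\hat V_h/(H-h+1)$.

We next bound the covering number of $\Fc$, following the idea of \cite{rok}. Fix $h$, and take two parameter tuples that differ by at most $\eta$ in each entry, including $t$. For some $R'$ polynomial in $d$ and $R$, the two objectives are $R'$-Lipschitz on the unit ball and differ there by at most $R'\eta$. Also, a point $\x$ that satisfies the first constraint violates the second by at most $R'\eta$. The left side of the constraint is positively homogeneous in $\x-\x_0(s)$, and its right side is at least $\Delta$. Hence $\x^{(\alpha)}$ with $\alpha=\Delta/(\Delta+R'\eta)$ satisfies the second constraint, and $\|\x-\x^{(\alpha)}\|_2\le2R'\eta/\Delta$. By symmetry, the two functions differ by at most $(R'+2R'^2/\Delta)\eta$ at every state.

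There are $3d^2+2d+1$ real parameters. Therefore $\Fc$ has a $1/(KH)$-net $\Fc'\subseteq\Fc$ in the supremum norm with $\log|\Fc'|\le Cd^2(\ell+\log c_1)$, where $C$ does not depend on $c_1$.

Put $\xi_h^j(f):=f(s_{h+1}^j)-\Pb_hf(\x_h^j)$ and
\[
U_k:=\Eb_{\pi^k}\sum_{h=1}^H\Big(\|\x_h\|^2_{(\A_h^k)^{-1}}+\|\x_h\|_{(\Lam_h^k)^{-1}}\Big).
\]
Here and below, $\Eb_\pi$ averages over a fresh trajectory $(s_h,\x_h)$ of $\pi$, with the data held fixed.

\begin{lemma}\label{lem:conc}
Let $\Ec$ be the event that $\Ec_1$ holds, that $\sum_kU_k\le22dH\ell$, and that for all $f\in\Fc$, $h\in[H]$ and $k\in[K]$,
\begin{align}
\Big\|\sum_{j<k}\omega_h^j\xi_h^j(f)\x_h^j\Big\|_{(\Lam_h^k)^{-1}}&\le12\sqrt{\iota\big(\iota+N_h^k(f)\big)},\label{eq:E2}\\
N_h^k(f)&\le2\sum_{j<k}\Eb_{\pi^j}f(s_{h+1})+4\iota,\label{eq:E3}\\
\Big\|\sum_{(j,i)\in\Ic_h^k}\xi_i^j(f)\x_i^j\Big\|_{(\A_h^k)^{-1}}&\le3\sqrt\iota .\label{eq:E4}
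\end{align}
If $c_1$ is a large enough absolute constant, then $\Pr(\Ec)\ge1-\delta$.
\end{lemma}

\begin{proof}
Apply (F1) with $\delta'=\delta/(8H)$ to the reward and cost noises. Regularization adds at most $\sqrt d$ to the estimation error, so $\Pr(\Ec_1)\ge1-\delta/4$. For \eqref{eq:E2}--\eqref{eq:E4}, we use (F1) and (F3) with $\delta'=e^{-\iota}$, and count the applications afterwards.

\emph{Proof of \eqref{eq:E2}.} Fix $h$. For $\|\vv\|_2\le1$, define the predictable coefficients $\lambda_j(\vv):=\clip_{[-1,1]}(\omega_h^j\langle\vv,\x_h^j\rangle)$, which are $K$-Lipschitz in $\vv$. If $\|\vv\|_{\Lam_h^k}\le1$ and $j<k$, then $\|\vv\|_2\le1$ and
\[
\omega_h^j|\langle\vv,\x_h^j\rangle|\le\omega_h^j\|\x_h^j\|_{(\Lam_h^j)^{-1}}\|\vv\|_{\Lam_h^j}\le1,
\]
so the clipping is inactive. By duality, the left side of \eqref{eq:E2} is at most $\sup_{\|\vv\|_2\le1}\sum_{j<k}\lambda_j(\vv)\xi_h^j(f)$.

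Take $f\in\Fc'$, a point $\vv$ of a $K^{-2}$-net of the unit ball, and $\eta=2^{-i}$ with $0\le i\le\lceil\log_2K\rceil$. Write $N=N_h^k(f)$. The conditional variance of $\xi_h^j(f)$ is at most $\Pb_hf(\x_h^j)$. So (F3), applied to $-\xi_h^j(f)$ with parameter $1/2$, gives $\sum_{j<k}\Pb_hf(\x_h^j)\le2N+4\iota$. Applied to $\lambda_j(\vv)\xi_h^j(f)$ with parameter $\eta$, it then gives
\[
\sum_{j<k}\lambda_j(\vv)\xi_h^j(f)\le4\eta(\iota+N)+\iota/\eta .
\]
Choose the largest such $\eta$ not exceeding $\sqrt{\iota/(\iota+N)}$. The right side is then at most $6\sqrt{\iota(\iota+N)}$. Passing from the nets to arbitrary $f$ and $\vv$ changes the sum by at most $3$ and $N$ by at most $1$. This proves \eqref{eq:E2}, since $6\sqrt2+3<12$.

\emph{Proof of \eqref{eq:E3} and \eqref{eq:E4}.} Let $f\in\Fc'$. Apply (F3) with $\eta=1$ to $f(s_{h+1}^j)-\Eb_{\pi^j}f(s_{h+1})$, using the filtration of whole episodes. This gives \eqref{eq:E3} with $\iota$ in place of $4\iota$. Next, (F1) with $\sigma=1/2$ gives \eqref{eq:E4} with $\sqrt\iota$ on the right. Passing to $f\in\Fc$ adds at most $3$ and $2$, respectively.

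The logarithm of the number of these applications is at most $Cd^2(\ell+\log c_1)$. For large $c_1$, this is at most $\iota-\log(2/\delta)$. Their total failure probability is then at most $\delta/2$.

\emph{The sum of the $U_k$.} Let $\hat U_k\in[0,2H]$ be the sum in the definition of $U_k$, evaluated on episode $k$. In both the general and the stationary case, $\A_h^k\succeq\I+\sum_{j<k}\x_h^j\x_h^{j\top}$. So (F2) gives $\sum_k\|\x_h^k\|^2_{(\A_h^k)^{-1}}\le2d\ell$. The number $a:=\|\x_h^k\|_{(\Lam_h^k)^{-1}}$ satisfies $\omega_h^ka^2\le1$ and $a\le\omega_h^ka^2+1/K$. So (F2), applied to the vectors $(\omega_h^k)^{1/2}\x_h^k$, gives $\sum_k\|\x_h^k\|_{(\Lam_h^k)^{-1}}\le4d\ell+1$. Hence $\sum_k\hat U_k\le7dH\ell$.

Finally, apply (F3) to $(U_k-\hat U_k)/(2H)$ with $\eta=1/2$ and $\delta'=\delta/4$. It yields $\sum_kU_k\le2\sum_k\hat U_k+8H\ell\le22dH\ell$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:explore}}

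Work on $\Ec$ and fix $k$. Let $\w^\circ:=\int W_{h+1}^k\,d\mub_h$, so that $\|\w^\circ\|_2\le\sqrt d\le\iota$. We have
\[
\Lam_h^k(\w_h^k-\w^\circ)=\sum_{j<k}\omega_h^j\xi_h^j(W_{h+1}^k)\x_h^j-\w^\circ .
\]
By \eqref{eq:E2}, $\|\w_h^k-\w^\circ\|_{\Lam_h^k}\le b_h^k$. Consequently, for every feature $\x$,
\begin{equation}\label{eq:sandwich}
0\le Q_h^k(\x)-L^2\|\x\|^2_{(\A_h^k)^{-1}}-\Pb_hW_{h+1}^k(\x)\le2b_h^k\|\x\|_{(\Lam_h^k)^{-1}} .
\end{equation}
In particular, $Q_h^k\ge0$ on each $\Dc(s)$, and $W_h^k\ge G_h^k$.

\emph{Step 1: optimism against all safe policies.} We claim that
\begin{equation}\label{eq:onestep}
W_h^k(s)\ge\Big(1-\frac1{2H}\Big)\Pb_hW_{h+1}^k(\x)\qquad\text{for all }\x\in\Dc_h(s;\tau).
\end{equation}
If $G_h^k(s)=1$, then $W_h^k(s)=1$ and the claim holds. Otherwise every point of $\Cc_h^k(s;\tau)$, including $\x_0(s)$, has $(\A_h^k)^{-1}$-norm less than $1/L$. Proposition \ref{prop} with $t=\tau$ gives a certified $\x^{(\alpha)}$ with
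\begin{equation}\label{eq:alpha}
1-\alpha\le\frac{4\beta}{\Delta L}=\frac1{2H}.
\end{equation}
By \eqref{eq:sandwich}, $W_h^k(s)\ge\Pb_hW_{h+1}^k(\x^{(\alpha)})\ge\alpha\,\Pb_hW_{h+1}^k(\x)$, which proves \eqref{eq:onestep}. Write $W:=W_1^k(s_1)$. Iterating \eqref{eq:onestep} and using $(1-\frac1{2H})^H\ge\frac12$, we obtain
\begin{equation}\label{eq:dominate}
\Eb_\pi W_h^k(s_h)\le2W\qquad\text{for all }\pi\in\Pi(\tau)\text{ and }h\le H+1 .
\end{equation}

\emph{Step 2: the confidence radius is controlled by $W$.} Every $\pi^j$ belongs to $\Pi(\tau)$ by Proposition \ref{prop}. So \eqref{eq:E3} and \eqref{eq:dominate} give $N_h^k(W_{h+1}^k)\le4KW+4\iota$. Therefore $b_h^k\le30\iota+26\sqrt{\iota KW}$.

\emph{Step 3: solving for $W$.} Summing the upper bound in \eqref{eq:sandwich} along $\pi^k$ gives
\[
W\le\big(L^2+2\max_hb_h^k\big)U_k\le\big(L^2+60\iota+52\sqrt{\iota KW}\big)U_k .
\]
By the inequality of arithmetic and geometric means, $W\le2(L^2+60\iota)U_k+52^2\iota KU_k^2$. Some $k$ has $U_k\le22dH\ell/K$, and $\hat k$ minimizes $W_1^k(s_1)$. Hence
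\[
W_1^{\hat k}(s_1)\le\frac CK\Big(\frac{d^2H^3\ell^2}{\Delta^2}+d^4H^2\ell^3\Big).
\]
The lemma follows from $G_h\le W_h^{\hat k}$ and \eqref{eq:dominate} with $k=\hat k$. \qed

\subsection{Proof of Lemma \ref{lem:change}}

For $\pi\in\Pi(t)$, define $\pi'_h(s):=\x_0(s)+(\pi_h(s)-\x_0(s))/\rho$. By star convexity and \eqref{eq:rho}, $\pi'\in\Pi(\tau)$. By linearity, $\Pb_h(\cdot|\pi'_h(s))\ge\rho^{-1}\Pb_h(\cdot|\pi_h(s))$ as measures. This proves \eqref{eq:change1}.

Now suppose that the model is stationary. A \emph{rule} is a map $\psi$ with $\psi(s)\in\Dc_1(s;t)$ for all $s$. Let $E$ be the span of the point mass $\nu_1$ at $s_1$ and of the measures $\Pb(\cdot|\x)$, for $\x\in\bigcup_s\Dc(s)$. Then $\dim E\le d+1$. Each rule defines a linear map on $E$ by
\[
T_\psi\nu:=\sum_s\nu(s)\,\Pb(\cdot|\psi(s)).
\]
This map does not increase $|\nu|_1:=\sum_s|\nu(s)|$. For $\eta>0$, define a second norm on $E$ by
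\[
|\nu|_0:=\eta|\nu|_1+\sup_{n\ge0}\ \sup_{\psi_1,\dots,\psi_n}\rho^{-n}\Big|\int G\,d(T_{\psi_n}\cdots T_{\psi_1}\nu)\Big| .
\]
From the definition, $|T_\psi\nu|_0\le\rho|\nu|_0$ and $\int G\,d\nu\le|\nu|_0$.

For every $n\ge0$, including $n\geq H$, let $p_n:=\sup_{\psi_1,\dots,\psi_n}\int G\,d(T_{\psi_n}\cdots T_{\psi_1}\nu_1)$. Put
\[
p^\star:=\sup_{n\ge0}\rho^{-n}p_n\le1,\qquad p^\circ:=\max_{n<H}\rho^{-n}p_n,\qquad \Phi(n):=\Big(1+\frac{C_0(\rho-1)n}d\Big)^d .
\]
We have $|\nu_1|_0=\eta+p^\star$. Applying Theorem \ref{thm:prod} and letting $\eta\to0$ gives
\begin{equation}\label{eq:pn}
p_n\le\Phi(n)\,p^\star\qquad\text{for all }n\ge0 .
\end{equation}
The left side of \eqref{eq:change2} is $\max_{n<H}p_n$. By \eqref{eq:change1}, $p^\circ\le\max_h\sup_{\pi\in\Pi(\tau)}\Eb_\pi G(s_h)$. Since $\max_{n<H}p_n\le\rho^Hp^\circ$, it remains to show that $\max_{n<H}p_n\le\Phi(H)p^\circ$ when $\Phi(H)<\rho^H$.

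In that case, the function $n\mapsto\log\Phi(n)-n\log\rho$ is concave, vanishes at $0$ and is negative at $H$. It is therefore decreasing for $n\ge H$. By \eqref{eq:pn}, $\rho^{-n}p_n\le\rho^{-H}\Phi(H)p^\star$ for all $n\ge H$. As $\rho^{-H}\Phi(H)<1$, this forces $p^\star=p^\circ$. Now \eqref{eq:pn} gives $p_n\le\Phi(H)p^\circ$ for all $n<H$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Work on $\Ec$, which depends on neither $t$ nor $\epsilon$. Proposition \ref{prop} gives $\pi^k\in\Pi(\tau)$ and $\hat\pi\in\Pi(t)$. Fix $t$, write $\|\cdot\|$ for $\|\cdot\|_{(\A_h^{\hat k})^{-1}}$, and let $F_h(\x):=r_h(\x)+\Pb_h\hat V_{h+1}(\x)$. This function is linear, and its values on each $\Dc(s)$ lie in $[0,H-h+1]$. By $\Ec_1$, \eqref{eq:E4} and Assumption \ref{as:bound},
\begin{equation}\label{eq:planerr}
|\langle\hat\w_h,\x\rangle-F_h(\x)|\le\beta'\|\x\|,\qquad\text{where }\beta':=\beta+H(3\sqrt\iota+\sqrt d)\le CH\sqrt d\,\beta .
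\end{equation}

Consider a state with $G:=G_h(s)<1$, and let $\x\in\Dc_h(s;t)$. By \eqref{eq:rho}, $\x^{(1/\rho)}\in\Dc_h(s;\tau)$. By \eqref{eq:alpha}, there is $\alpha'\ge1/2$ with $\x^{(\alpha'/\rho)}\in\Cc_h^{\hat k}(s;\tau)$. Both this point and $\x_0(s)$ have norm at most $\sqrt G/L$. Therefore
\[
\|\x-\x_0(s)\|\le4\rho\sqrt G/L\qquad\text{and}\qquad\|\x\|\le5\rho\sqrt G/L .
\]
These bounds have two consequences. First, since $\rho\Delta\le1$, the error in \eqref{eq:planerr} is at most $C\sqrt{dG}$ on all of $\Dc_h(s;t)$. Second, Proposition \ref{prop} gives $\x^{(\alpha)}\in\Cc_h^{\hat k}(s;t)$ with
\[
1-\alpha\le\frac{2\beta}{\rho\Delta}\cdot\frac{4\rho\sqrt G}{L}=\frac{\sqrt G}{H},\qquad\text{and so}\qquad F_h(\x^{(\alpha)})\ge F_h(\x)-\sqrt G .
\]
Clipping to $[0,H-h+1]$ is monotone and does not increase the error in \eqref{eq:planerr}. With $e_h(s):=C\sqrt{dG_h(s)}+HG_h(s)$, we conclude that
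\begin{equation}\label{eq:bellman}
\max_{\x\in\Dc_h(s;t)}F_h(\x)-e_h(s)\le\hat V_h(s)\le F_h(\hat\pi_h(s))+e_h(s).
\end{equation}
If $G_h(s)=1$, then $e_h(s)\ge H$, so \eqref{eq:bellman} holds at those states too.

Let $\bar e:=\sup_{\pi\in\Pi(t)}\sum_h\Eb_\pi e_h(s_h)$. Summing the left inequality of \eqref{eq:bellman} along any $\pi\in\Pi(t)$, and the right one along $\hat\pi$, gives
\[
V^*(t)-\bar e\le\hat V_1(s_1)\le V^{\hat\pi}+\bar e\le V^*(t)+\bar e .
\]
In the stationary case, pooling makes $G_h$ the same function for all $h$, so \eqref{eq:change2} applies. In the general case we use \eqref{eq:change1}. In both cases, Lemma \ref{lem:explore} yields
\[
\bar G:=\max_h\sup_{\pi\in\Pi(t)}\Eb_\pi G_h(s_h)\le\frac{C\,\Gamma(t)\,d^4H^3\ell^3}{\Delta^2K}.
\]
By Jensen's inequality, $\bar e\le CH\sqrt{d\bar G}+H^2\bar G$. This is at most $\epsilon/2$ under the stated condition on $K$. \qed

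\section{Proof of Theorem \ref{thm:prod}}\label{app:B}

We interpolate between the two norms and show that only $d+1$ intermediate norms are needed. The growth of the product in each of them is then bounded by its growth in the previous one. Assume $E\ne\{0\}$. For $u>0$, consider Peetre's $K$-functional \cite{bl},
\[
|x|_{(u)}:=\min\{|a|_0+u|b|_1:\ a+b=x\}.
\]
It is a norm in $x$, it is jointly continuous in $(u,x)$, and it satisfies
\begin{equation}\label{eq:K}
|x|_{(u)}\le\min\{|x|_0,\,u|x|_1\},\qquad |x|_{(u)}\le|x|_{(u')}\le\frac{u'}u|x|_{(u)}\quad\text{for }u\le u' .
\end{equation}
Call $a$ \emph{$u$-tight} if $|a|_{(u)}=|a|_0$. For large $u$, every vector is $u$-tight. If $x=a+b$ is an optimal decomposition at $u$, then $a$ is $u$-tight, because $|a|_0+u|b|_1=|x|_{(u)}\le|a|_{(u)}+u|b|_1$.

\paragraph{Step 1: choice of scales.} Let $u_1:=\min_{x\ne0}|x|_0/|x|_1$, attained at $a_1$ with $|a_1|_0=1$. Then $|\cdot|_{(u_1)}=u_1|\cdot|_1$, and $a_1$ is $u_1$-tight. Given $u_i$, define the closed set
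\[
Z_i:=\{z\in E:\ |z|_0\le16|z|_{(u_i)}\}.
\]
If $Z_i=E$, stop. Otherwise, let $u_{i+1}$ be the least $u$ for which some $u$-tight vector $a$ has $|a|_0=1$ and $|a|_{(u_i)}\le1/16$, and call that vector $a_{i+1}$. Such values of $u$ exist because $Z_i\neq E$. They are at least $16u_i$ by \eqref{eq:K}, and there is a least one by compactness. In particular, $u_{i+1}\ge16u_i$.

For $i\ge2$, let $q_i(x):=u_i\min_{z\in Z_{i-1}}|x-z|_1$. We claim that
\begin{equation}\label{eq:q}
q_i(x)\le|x|_0\qquad\text{for all }x .
\end{equation}
Take $u<u_i$ and an optimal decomposition $x=a+b$ at $u$. The vector $a$ is $u$-tight, so the minimality of $u_i$ implies $a\in Z_{i-1}$. Also $u|x-a|_1\le|x|_{(u)}\le|x|_0$. Letting $u\uparrow u_i$ proves \eqref{eq:q}.

\paragraph{Step 2: there are at most $d+1$ scales.} Suppose that $u_1,\dots,u_J$ have been constructed. Since $|a_i|_{(u_i)}=1$, there are linear functionals $y_i$ with $y_i(a_i)=1$ and $|y_i(x)|\le|x|_{(u_i)}$ for all $x$. Let $b_1:=a_1$. For $i\ge2$, an optimal decomposition of $a_i$ at $u_{i-1}$ gives $b_i$ with
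\[
|a_i-b_i|_0+u_{i-1}|b_i|_1\le1/16 .
\]
By \eqref{eq:K}, we have $y_i(b_i)\ge15/16$, and $|y_j(b_i)|\le|b_i|_0\le17/16$ for all $j$. For $j<i$, we also have
\[
|y_j(b_i)|\le u_j|b_i|_1\le\frac{u_j}{16u_{i-1}}\le16^{-(i-j)} .
\]
Consider the $J\times J$ matrix whose $(j,i)$ entry is $4^{i-j}y_j(b_i)$. Its diagonal entries are at least $15/16$. In each row, the absolute values of the other entries sum to at most $(1+\frac{17}{16})\sum_{r\ge1}4^{-r}=\frac{11}{16}$. The matrix is strictly diagonally dominant, hence invertible, so $b_1,\dots,b_J$ are linearly independent. The construction therefore stops at some $J\le d+1$, with $Z_J=E$.

\paragraph{Step 3: the bound for $n\ge d$.} Let $|x|_0=1$, $x_0:=x$ and $x_j:=T_j\cdots T_1x$. Put
\[
\lambda:=1+\frac dn,\qquad S:=\frac{32\rho n}{d}\ge32,\qquad M_i:=\max\Big\{1,\ \max_{0\le j\le n}\lambda^{-j}|x_j|_{(u_i)}\Big\}.
\]
We have $M_1=1$, because $|x_j|_{(u_1)}=u_1|x_j|_1\le u_1|x|_1\le1$. We show that $M_i\le\frac52SM_{i-1}$ for $2\le i\le J$. Let $g:=u_i/u_{i-1}$. If $g\le S$, this follows from \eqref{eq:K}. So assume $g>S$.

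For any $v\in E$, take $z\in Z_{i-1}$ with $u_i|v-z|_1=q_i(v)$. Then
\[
|z|_0\le16|z|_{(u_{i-1})}\le16|v|_{(u_{i-1})}+\frac{16}g\,q_i(v).
\]
It follows that
\begin{equation}\label{eq:static}
|v|_{(u_i)}\le|z|_0+q_i(v)\le16|v|_{(u_{i-1})}+2q_i(v).
\end{equation}
Let $T$ be any of the maps $T_j$. The function $q_i$ is $u_i$-Lipschitz for $|\cdot|_1$. Using \eqref{eq:q} and both hypotheses on $T$, we get
\begin{equation}\label{eq:dynamic}
q_i(Tv)\le q_i(Tz)+u_i|T(v-z)|_1\le\rho|z|_0+q_i(v)\le\Big(1+\frac d{2n}\Big)q_i(v)+\frac{d}{2n}\,S\,|v|_{(u_{i-1})},
\end{equation}
where the last step uses $16\rho=Sd/(2n)$ and $g>S$.

Since $q_i(x_0)\le1$, induction on $j$ with \eqref{eq:dynamic} gives $q_i(x_j)\le\lambda^jSM_{i-1}$. By \eqref{eq:static}, $M_i\le(16+2S)M_{i-1}\le\frac52SM_{i-1}$, as claimed. Since $Z_J=E$, $J-1\le d$ and $\lambda^n\le e^d$, we obtain
\begin{equation}\label{eq:crude}
|x_n|_0\le16|x_n|_{(u_J)}\le16\,e^d\Big(\frac{80\rho n}d\Big)^d\le16\Big(\frac{218\rho n}d\Big)^d .
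\end{equation}

\paragraph{Step 4: from $\rho$ to $\rho-1$.} Let $n$ be arbitrary and put $y:=(\rho-1)n/d$. We always have $|x_n|_0\le\rho^n$. If $n\le d$, then $\rho^n\le(1+y)^d$ by Bernoulli's inequality. If $y\le1$, then $\rho^n\le e^{yd}\le(1+2y)^d$. So assume $n>d$ and $y>1$.

If $\rho\ge2$, then $\rho n/d\le2y$, and \eqref{eq:crude} gives $|x_n|_0\le16(436y)^d$. If $\rho<2$, group the maps into consecutive blocks of length $\lfloor1/(\rho-1)\rfloor$, allowing a shorter last block. Each block has operator norm at most $e$ for $|\cdot|_0$ and at most $1$ for $|\cdot|_1$. There are at most $2yd+1\le3yd$ blocks. After adding identity maps if there are fewer than $d$ blocks, \eqref{eq:crude} gives $|x_n|_0\le16(654\,e\,y)^d$. In both cases, $|x_n|_0\le(C_0y)^d$. \qed

\section{Proof of Theorem \ref{thm:rand}}\label{app:C}

The convex hull of $\Dc(s)$ is compact and star convex around $\x_0(s)$. It is exactly the set of mean features $\Eb_{a\sim\vartheta}\,\phib(s,a)$. The expected cost, the expected reward and the law of the next state depend on $\vartheta$ only through its mean feature. Randomized policies therefore have the same values and the same feasibility as deterministic policies on the convex hulls.

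To play a point $\x$ of the hull, the algorithm draws an action from a finitely supported distribution with mean feature $\x$, and records $\x$ in its regressions. The draw adds to each observation a centered variable whose range has length at most $1$. The total noise is therefore $(\sigma+1/2)$-subGaussian. Assumptions \ref{as:lin}--\ref{as:bound} hold for this model, and Theorem \ref{thm:upper} applies.

For the lower bound, keep only the endpoints of the segments in Section \ref{sec:hard}. At state $i\le\bar m$, a distribution is safe exactly when it gives $\e_i$ probability $\alpha\le1/\rho$, so \eqref{eq:super} is unchanged. Given the history, the drawn action has the same law in both instances. Observing it therefore adds nothing to the divergence. The rest of the proof of Theorem \ref{thm:lower}, and the proof of Corollary \ref{cor}, apply without change. \qed

\end{document}
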